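# Semidefiniteness of High-Order Subdifferential and Sharp High-Order Sandwich Theorems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $k$ be odd, and let $f\le g$ be continuous real functions on an open subset of $R^n$ whose derivatives of order $k+1$, regarded as forms, are locally bounded from below and from above, respectively. For $k=1$, Ilmanen's lemma places a $C^{1,1}$ function between them. We prove that for $k=3$ there is always a $C^{3,2/3}$ function between them, and that the exponent $2/3$ is optimal when $n\ge2$. For $k\ge5$, no modulus of continuity of the $k$th derivative can be guaranteed when $n\ge2$, and there may be no $C^k$ function between them when $n\ge3$. For $n=1$, a $C^{k,1}$ function always exists. For $k=3$, we deduce a multiplier rule for ideal solutions of vector problems ordered by a simplicial cone.

## 1. Introduction

For $C^{k,1}$ mappings, He and Zhang [1], building on Luc [2] and on Zheng and Yang [3], combined a Taylor formula with positive definiteness of the $(k+1)$th order subdifferential to obtain sufficient conditions for sharp Pareto and ideal solutions. These conditions concern a single point, at which lower-order derivatives are required to vanish. At order two, one-sided bounds give much more. They define the semiconvex and semiconcave functions, and Ilmanen [4] showed that a semiconvex function lying below a semiconcave one is separated from it by a $C^{1,1}$ function. Other proofs were given by Fathi and Zavidovique [5] and Bernard [6]. In optimization, the separating function is a nonlinear multiplier that decouples a sum at all of its minimizers at once.

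Motivated by [1, 4], we ask whether semidefinite bounds of higher order also give a sandwich theorem. Let $k$ be odd, let $f\le g$, and suppose that $D^{k+1}f$ is bounded below and $D^{k+1}g$ is bounded above, as forms. Such functions are $C^{k-1,1}$ but need not be $C^k$. The case $k=1$ suggests that a $C^{k,1}$ function should lie between them. This is true on the line. In two or more variables it fails for every odd $k\ge3$, and we find the best Hölder class in each case.

| Case | Regularity that can always be achieved | Where |
|---|---|---|
| $k=1$ | $C^{1,1}$ | Ilmanen [4] |
| $n=1$ | $C^{k,1}$ | Theorem 10 |
| $k=3$, $n\ge2$ | $C^{3,2/3}$, and no larger exponent | Theorems 9, 13 |
| $k\ge5$, $n\ge2$ | $C^{k-1,1}$, but no $C^{k,\alpha}$ with $\alpha>0$, and not $C^k$ if $n\ge3$ | Theorems 13, 14 |

The main result is the third line. For $n=2$ and $k\ge5$, we do not decide whether a function that is merely $C^k$ always exists.

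The closest high-order results that we know answer different questions. Fefferman, Israel, and Luli [7] reduce the existence of smooth selections to tests on finite sets. Insertion between finitely many smooth functions on the line is discussed by Jiang and Luli [8], and separation by polynomials by Wąsowicz [9]. Our proof adapts the localization and induction on dimension of Fefferman and Phong [10]. It also uses Whitney's patching method [11] and Glaeser's way of exploiting nonnegativity [12]. The new ingredient is a directional Taylor formula, obtained on rectangles of size $r\times r^{4/3}$, whose form is preserved by partial minimization.

Section 2 fixes notation and collects three auxiliary lemmas. Section 3 contains the Taylor formula. The sandwich theorems and their consequences for optimization are in Section 4, and the counterexamples are in Section 5.

## 2. Preliminaries

Let $B(x,r)$ be the closed Euclidean ball, and let $B_r=B(0,r)$. For a function $G$, let $\|G\|_j$ be the largest of the supremum norms of $G,\dots,D^jG$ on the set considered. The norm $\|G\|_{j,\alpha}$ also includes the $\alpha$-Hölder constant of $D^jG$. On open sets, the class $C^{j,\alpha}$ is understood locally. The Taylor polynomial of degree $j$ at $x$ is $T^j_xG$. "Smooth" means $C^\infty$, and a "cubic" is a polynomial of degree at most three.

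The letter $K$ denotes a constant that may change from line to line, and $a\lesssim b$ means $a\le Kb$. Throughout, $k$ is odd. For even $k$, a one-sided bound on a form of degree $k+1$ is automatically two-sided, so there is nothing to prove.

**Definition 1.** Let $G$ be continuous on an open set in $R^n$. We write $D^{k+1}G\le M$ if $M-\partial_v^{k+1}G$ is a nonnegative distribution for every unit vector $v$. Lower bounds are defined in the same way. The function $G$ is *$k$-semiconcave* if such an upper bound holds near each point, and *$k$-semiconvex* if $-G$ is $k$-semiconcave.

For $G\in C^{k,1}$, the subdifferential $\partial^{k+1}G(x)$ of [1, 2] is the convex hull of the limits of $D^{k+1}G(x_i)$ as $x_i\to x$. In this case $D^{k+1}G\le M$ says exactly that the form $M|v|^{k+1}-A(v^{k+1})$ is positive semidefinite for every $x$ and every $A\in\partial^{k+1}G(x)$. The bound is preserved by mollification and by locally uniform limits.

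**Lemma 2.** *Let $Q$ be a ball or a cube centered at $0$. The constants below depend only on $Q$, the order of differentiation, and $\delta$.*

(i) *If $G\in C^j(Q)$ and $|G(z)-T^j_xG(z)|\le A$ for all $x,z\in Q$, then $\|G-T^j_0G\|_j\lesssim A$.*

(ii) *If $Q$ is an interval and $G$ is smooth, then $\|G\|_k\lesssim\|G\|_0+\int_Q|G^{(k+1)}|$.*

(iii) *If $G$ is smooth, $|G|\le A$, and $D^{k+1}G\le A$ on $Q$, then $\|G\|_k\lesssim A$ on the set of points at distance at least $\delta>0$ from the boundary of $Q$.*

*Proof.* The polynomial $T^j_xG-T^j_0G$ is bounded by $2A$ on $Q$, so its derivatives are $O(A)$. At $x$, its derivatives of order at most $j$ are those of $G-T^j_0G$. This gives (i), and (ii) follows from (i) and Taylor's formula.

For (iii), put $\varphi(t)=G(x+tv)$ with $|v|=1$. Take a smooth $\chi\ge0$ supported in $(-\delta,\delta)$ and equal to $1$ on $[-\delta/2,\delta/2]$. Integration by parts gives $\int\chi\,(A-\varphi^{(k+1)})\lesssim A$. The integrand is nonnegative, so $\int_{-\delta/2}^{\delta/2}|\varphi^{(k+1)}|\lesssim A$. Now use (ii) and polarization. □

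By mollification, (iii) shows that $k$-semiconcave functions are $C^{k-1,1}$. The next lemma is a form of Whitney patching.

**Lemma 3.** *Let $j\ge1$ be an integer, $0<\alpha\le1$, $0<c<1$, and $A\ge1$. Let $|G|\le A$ on $B_1$, and let $\ell:B_{1/2}\to(0,1/4]$ satisfy*
$$\ell(z)\le A(\ell(x)+|z-x|).\tag{1}$$
*Suppose that for each $x\in B_{1/2}$ there are a polynomial $P_x$ of degree at most $j$ and a function $H_x$ on $B_c$ such that*
$$|G(z)-P_x(z)|\le A(\ell(x)+|z-x|)^{j+\alpha}\quad(z\in B_1),\qquad\|H_x\|_{j,\alpha}\le A.\tag{2}$$
*Put $h_x(z)=P_x(z)+\ell(x)^{j+\alpha}H_x((z-x)/\ell(x))$ on $B(x,c\ell(x))$. Then there is a function $h$ on $B_{1/2}$ with $\|h\|_{j,\alpha}\le K(n,j,\alpha,c,A)$ such that each $h(z)$ is a convex combination of values $h_x(z)$.*

*Proof.* The function $\ell^*(z)=\inf_x(\ell(x)+|z-x|)$ is $1$-Lipschitz, and $\ell/A\le\ell^*\le\ell$. Choose a maximal disjoint family of balls $B(x_i,c\ell^*(x_i)/20)$ with $x_i\in B_{1/2}$. The balls $U_i'=B(x_i,c\ell^*(x_i)/8)$ cover $B_{1/2}$. The balls $U_i=B(x_i,c\ell^*(x_i)/2)$ have bounded overlap, and have comparable radii when they meet.

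Write $\ell_i=\ell(x_i)$ and $P_i=P_{x_i}$. There is a nonnegative partition of unity $(\theta_i)$ on $B_{1/2}$, subordinate to $(U_i)$, with $|D^m\theta_i|\lesssim\ell_i^{-m}$ for $m\le j+1$. Set $h=\sum_i\theta_ih_{x_i}$.

Let $R=\ell_i+\ell_{i'}+|x_i-x_{i'}|$. Applying (2) on $B(x_i,R/3)\subset B_1$ gives
$$|D^m(P_i-P_{i'})|\lesssim R^{j+\alpha-m}\quad\text{on }B(x_i,R).\tag{3}$$
Since $h-P_i=\sum_{i'}\theta_{i'}(h_{x_{i'}}-P_i)$, Leibniz's rule shows that on $U_i\cap B_{1/2}$ we have $|D^jh-D^jP_i|\lesssim\ell_i^\alpha$, and that $D^jh$ has bounded Hölder constant there.

Now take $z,z'\in B_{1/2}$ with $z\in U_i'$ and $z'\in U_{i'}'$. If $z'\in U_i$ or $z\in U_{i'}$, the Hölder estimate for this pair has just been proved. Otherwise $R\lesssim|z-z'|$, and it follows from (3). Finally, $|h|\lesssim1$, so the full norm is bounded. □

**Lemma 4.** *Let $\phi,p$ be functions on $R^{n-1}$ with $\|\phi\|_1\le L$ and $\|p\|_{2,2/3}\le L$. Then there is a function $H(x,y)$ on $R^{n-1}\times R$ such that $\|H\|_{3,2/3}\le K(n,L)$ and $H_y(x,\phi(x))=p(x)$.*

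*Proof.* Choose a smooth compactly supported kernel with integral $1$ and vanishing moments of orders one and two. For $i\ge0$, let $p_i,\phi_i$ be the convolutions of $p,\phi$ with this kernel at scale $2^{-i}$, and put $p_{-1}=0$. Then $|D^m(p_i-p_{i-1})|\lesssim2^{i(m-8/3)}$ for $0\le m\le4$. Also $|\phi_i-\phi|\le A2^{-i}$ for some $A\lesssim1$, and $|D^m\phi_i|\lesssim2^{i(m-1)}$ for $1\le m\le4$.

Take a smooth compactly supported $\beta$ with $\beta(t)=t$ on $[-A,A]$, and set
$$H(x,y)=\sum_{i\ge0}2^{-i}\beta\big(2^i(y-\phi_i(x))\big)\,(p_i-p_{i-1})(x).$$
The derivatives of order $m\le4$ of the $i$th term are $O(2^{i(m-11/3)})$. Hence the series converges in $C^3$. Splitting it at $2^{-i}\approx|z-z'|$ gives $|D^3H(z)-D^3H(z')|\lesssim|z-z'|^{2/3}$. On the graph of $\phi$ we have $H_y=\sum_i(p_i-p_{i-1})=p$. □

## 3. A Directional Taylor's Formula under One-Sided Fourth-Order Bounds

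The exponent $2/3$ comes from the following planar estimate.

**Lemma 5.** *Let $w,u$ be smooth on $[-2,2]^2$, and let $0<r\le1$. Suppose that*
$$|w|\le L,\qquad|w(x,0)|\le L(r+|x|)^4,\qquad|D^4u(\xi^4)|\le L|\xi|^4-D^4w(\xi^4)\quad(\xi\in R^2).\tag{4}$$
*Then $|u_{xxy}(x,0)-u_{xxy}(0,0)|\le K(L)\,r^{2/3}$ for $|x|\le r/2$.*

*Proof.* For $0<R\le1$, put $Q_R=[-R,R]\times[-R^{4/3},R^{4/3}]$ and
$$w_R(x,y)=R^{-4}w(Rx,R^{4/3}y),\qquad E(R)=1+\min_{P\text{ cubic}}\ \max_{Q_1}|w_R-P|.$$
Define $u_R$ in the same way. The last inequality in (4) holds for $(u_R,w_R)$. We first show that $E(r)\lesssim1$.

Fix $R\in[r,1]$. By (4) and Lemma 2(iii) applied to $w$, we have on $Q_1$
$$D^4w_R\le L,\qquad|w_R(x,0)|\lesssim1,\qquad|\partial_y^3w_R|\lesssim1.\tag{5}$$
Write $E=E(R)$, let $P$ attain the minimum, and put $G=w_R-P$. Lemma 2(iii) gives $\|G\|_3\lesssim E$ on $[-3/4,3/4]^2$.

Take a smooth $\chi\ge0$ supported in $(-3/4,3/4)$ and equal to $1$ on $J=[-1/2,1/2]$. Set
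$$m(y)=\int\chi(x)\,(L-G_{xxxx}(x,y))\,dx\ge0.$$
Integration by parts gives $|m''|\lesssim E$. It also gives $m(0)\lesssim1$, because $G_{xxxx}=\partial_x^4w_R$ and (5) holds. Therefore $m(y)\le m(y)+m(-y)\lesssim1+Ey^2$, and
$$\int_J|G_{xxxx}(x,y)|\,dx\lesssim1+Ey^2\qquad(|y|\le3/4).\tag{6}$$

Let $0<\theta\le1/2$ and $\eta=\theta^{4/3}$. The constants up to (7) do not depend on $\theta$. Let $I$ denote quadratic interpolation in $y$ at $0,\pm\eta$, and write
$$IG(x,y)=G(x,0)+G_1(x)\,\frac y\eta+G_2(x)\,\frac{y^2}{\eta^2}.$$
The functions $G_1$ and $G_2$ are half the first and second central differences of $G$ in $y$. Thus $|G_1|\lesssim E\eta$ and $|G_2|\lesssim E\eta^2$. By (6) and Lemma 2(ii),
$$\|G_1\|_3\lesssim1+E\eta,\qquad\|G_2\|_3\lesssim1+E\eta^2\quad\text{on }J.$$

Replace $G(x,0)$ by $-P(x,0)$, $G_1$ by $T^2_0G_1$, and $G_2$ by $T^1_0G_2$. This produces a cubic that differs from $IG$ on $Q_\theta$ by at most $K(1+E\eta\theta^3+E\eta^2\theta^2)$. Moreover, $IP$ is a cubic, and $|w_R-Iw_R|\lesssim1$ on $Q_\theta$ by (5). Hence $w_R$ is within $K(1+E\theta^{13/3})$ of a cubic on $Q_\theta$. After rescaling,
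$$E(\theta R)\le K\theta^{-4}+K\theta^{1/3}E(R)\qquad(r\le R\le1).\tag{7}$$
Fix $\theta$ with $K\theta^{1/3}\le1/2$. Since $E$ is bounded on $[\theta,1]$, iteration yields $E(r)\lesssim1$.

Now take $R=r$. Along any segment in $[-3/4,3/4]^2$ with unit direction $\xi$,
$$\int|\partial_\xi^4u_r|\le\int(L-\partial_\xi^4G)\lesssim1,$$
because $\|G\|_3\lesssim1$ there. By Taylor's formula and Lemma 2(i), $D^3u_r$ has bounded oscillation on this square. The conclusion follows from $\partial_x^2\partial_yu_r(x,0)=r^{-2/3}u_{xxy}(rx,0)$. □

**Definition 6.** A *weight with constant $L$* on a ball is a smooth function $w>0$ with $\|w\|_3\le L$ and $D^4w\le L$. For unit vectors $v$, put
$$\rho_w(x,v)=w(x)^{1/4}+\max\{\partial_v^2w(x),0\}^{1/2}.$$
For $q\in C^2$, write $\mathcal Rq(x,\xi)=q(x+\xi)-T^2_xq(x+\xi)$.

On a convex subset of the ball, $\mathcal Q(w,L)$ is the class of $q\in C^2$ such that $\|q\|_2\le L$ and
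$$|\mathcal Rq(x,tv)|\le Lt^2\big(t^{2/3}+\rho_w(x,v)^{2/3}\big).\tag{8}$$
Likewise, $\mathcal U(w,L)$ is the class of $u\in C^3$ such that $\|u\|_3\le L$ and
$$|\mathcal R(\partial_eu)(x,tv)|\le Lt^2\Big(t^{2/3}+\rho_w(x,v)^{2/3}\big(\rho_w(x,v)+\rho_w(x,e)\big)^{1/3}\Big).\tag{9}$$
Both inequalities are required for all unit vectors $v,e$ and all $t>0$ such that $x$ and $x+tv$ lie in the set.

Since $\rho_w\lesssim1$, the first derivatives of a member of $\mathcal U(w,L)$ belong to $\mathcal Q(w,K)$. Every function with $\|u\|_{3,2/3}\lesssim1$ belongs to $\mathcal U(w,K)$. Taylor's formula shows that, whenever $x\pm\xi$ lie in the ball,
$$0<w(x+\xi)\le w(x+\xi)+w(x-\xi)\le2w(x)+D^2w(x)(\xi^2)+\tfrac L{12}|\xi|^4.\tag{10}$$

**Theorem 7.** *Let $w$ be a weight with constant $L$ on $B_1\subset R^n$. Let $u$ be smooth, with $\|u\|_3\le L$ and $|\partial_v^4u|\le2L-\partial_v^4w$ for all unit $v$. Then $u\in\mathcal U(w,K)$ on $B_{3/4}$, where $K=K(n,L)$. In particular, this holds for $u=w$.*

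*Proof.* Fix $x,v,e,t$ as in (9), and put $r=2t+\rho_w(x,v)$. If $r\ge1/16$, then (9) with a constant $K$ follows from $\|u\|_3\le L$. Otherwise let $S=\min\{r+\rho_w(x,e),1/16\}$, so that $r\le S$. On $[-2,2]^2$, define
$$\hat w(s,y)=S^{-4}w(x+Ssv+Sye),\qquad\hat u(s,y)=S^{-4}u(x+Ssv+Sye).$$

We check that $\hat w\lesssim1$. This is clear if $S=1/16$. Otherwise $\hat w(0)$, $\hat w_{ss}(0)$, and $\hat w_{yy}(0)$ are at most $1$. The quadratic form $N=D^2\hat w(0)$ is bounded below on the square by (10). Since $N(s,y)+N(s,-y)\le16$, it is also bounded above. A second use of (10) bounds $\hat w$.

Inequality (10) also gives $\hat w(s,0)\lesssim(r/S+|s|)^4$. Thus Lemma 5 applies with $r/S$ in place of $r$, and
$$|\partial_v^2\partial_eu(x+sv)-\partial_v^2\partial_eu(x)|\lesssim r^{2/3}S^{1/3}\qquad(0\le s\le t).$$
If $t\ge\rho_w(x,v)$, the right side is $O(t^{2/3})$. If not, it is at most $K\rho_w(x,v)^{2/3}(\rho_w(x,v)+\rho_w(x,e))^{1/3}$. Two integrations give (9). □

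## 4. The Semidefiniteness of High-Order Subdifferential and Sandwich Theorems

We next show that the Taylor estimates (8) and (9) allow approximation with an error controlled by the weight.

**Proposition 8.** *Let $w$ be a weight with constant $L$ on $B_1\subset R^n$, and let $\varepsilon>0$. There is $K=K(n,L,\varepsilon)$ with the following properties.*

(a) *If $q\in\mathcal Q(w,L)$ on $B_1$, there is $p$ on $B_{1/2}$ with $\|p\|_{2,2/3}\le K$ and $|q-p|\le\varepsilon\sqrt w$.*

(b) *If $u\in\mathcal U(w,L)$ on $B_1$, there is $h$ on $B_{1/2}$ with $\|h\|_{3,2/3}\le K$ and $|u-h|\le\varepsilon w$.*

*Proof.* We use induction on $n$. For $n=0$ all functions are constants, and the assertion is trivial. Assume it in dimension $n-1$. By dilation it then holds on balls of any fixed radius. Steps 1–3 establish the following special case in dimension $n$, with coordinates $(x,y)\in R^{n-1}\times R$.

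*Claim.* There are $\tau\in(0,1/16]$, $c\in(0,1)$, and $K$, depending only on $n$ and $L$, such that if $w(0)\le\tau$ and $w_{yy}(0)\ge1/4$, then (a) and (b) hold on $B_c$ with $K$ in place of $\varepsilon$.

*Step 1. The reduced weight.* Choose $a\in(0,1/2]$ such that $w_{yy}\ge1/8$ for $|x|,|y|\le a$. Positivity of $w(0,\pm\sqrt\tau)$ gives $|w_y(0)|\lesssim\sqrt\tau$. Hence we can fix $\tau$ and $b\le a$ so that $|w_y(x,0)|\le a/32$ for $|x|\le b$.

For such $x$, the function $w(x,\cdot)$ has a unique critical point $\phi(x)$ in $[-a,a]$. The function $\phi$ is smooth, with $|\phi|\le a/4$ and $\|\phi\|_2\lesssim1$. Put $\tilde w(x)=w(x,\phi(x))$. Then
$$\tilde w(x)+\tfrac1{16}(y-\phi(x))^2\le w(x,y)\le\tilde w(x)+L(y-\phi(x))^2.\tag{11}$$
Along the curve $\Gamma(t)=(x+tv,\phi(x+tv))$, both $w_y$ and $D^2w(\Gamma',e_n)$ vanish. Therefore
$$\partial_v^2\tilde w=D^2w(\Gamma'^2),\qquad\partial_v^3\tilde w=D^3w(\Gamma'^3),\qquad\partial_v^4\tilde w=D^4w(\Gamma'^4)+3D^3w(\Gamma',\Gamma',\Gamma'').$$
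So $\tilde w$ is a weight with constant $K$ on $|x|\le b$.

*Step 2. Restriction to a critical graph.* Let $b'\in\{b,b/8\}$ and $Z=\{|x|\le b',\ |y|\le a\}$. Suppose that $F\in\mathcal U(w,K)$ on $Z$ and that, for some function $\psi$,
$$F_{yy}\ge\tfrac1{16},\qquad F_y(x,\psi(x))=0,\qquad|\psi|\le a/2,\qquad|\psi-\phi|\lesssim\sqrt{\tilde w}.\tag{12}$$
Put $\gamma(x)=(x,\psi(x))$. We show that, on $|x|\le b'/2$ and with a larger $K$,
$$F\circ\gamma\in\mathcal U(\tilde w,K),\qquad q\circ\gamma\in\mathcal Q(\tilde w,K)\ \text{ whenever }q\in\mathcal Q(w,K)\text{ on }Z.\tag{13}$$
Implicit differentiation gives $\|\psi\|_2\lesssim1$, and $D(F\circ\gamma)=(D_xF)\circ\gamma$. This proves the required norm bounds.

Fix $|x|\le b'/2$ and a unit $v\in R^{n-1}$. Put $z=\gamma(x)$ and $V=(v,\partial_v\psi(x))$, so that $1\le|V|\lesssim1$. We first prove
$$\rho_w(z,V/|V|)\lesssim r:=\rho_{\tilde w}(x,v).\tag{14}$$
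We may assume $r<b'/2$. By (10), $\tilde w(x+tv)\lesssim r^4$ for $|t|\le r$. Thus $\sigma=\psi-\phi$ is $O(r^2)$ on this segment. Since $\|\sigma\|_2\lesssim1$, it follows that $|\partial_v\sigma(x)|\lesssim r$. By (11), $w(z)\lesssim r^4$. At $z_0=(x,\phi(x))$ we have
$$D^2w(z_0)(V^2)=\partial_v^2\tilde w(x)+w_{yy}(z_0)\,(\partial_v\sigma(x))^2\le Kr^2.$$
Since $|z-z_0|\lesssim r^2$ and $\|w\|_3\le L$, the same upper bound holds at $z$. This proves (14).

It suffices to verify (8) and (9) for $t$ below a fixed small constant, since the norm bounds cover larger $t$. For such $t$ we have $z+tV\in Z$, and
$$\gamma(x+tv)-z-tV=\big(\tfrac12t^2\partial_v^2\psi(x)+\mathcal R\psi(x,tv)\big)e_n=O(t^2).$$
Consequently, every $G$ with $\|G\|_2\lesssim1$ satisfies
$$\mathcal R(G\circ\gamma)(x,tv)=\mathcal RG(z,tV)+G_y(z)\,\mathcal R\psi(x,tv)+O(t^3).\tag{15}$$

For $G=F_y$ the left side vanishes. By (12) and (14), $\psi$ therefore satisfies (8) for the weight $\tilde w$. Taking $G=q$ now proves the second part of (13).

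For the first part, take a unit $e\in R^{n-1}$, fix the vector $E=(e,\partial_e\psi(x))$, and let $G=\partial_EF$. Since $F_y\circ\gamma=0$, we have $G\circ\gamma=\partial_e(F\circ\gamma)$ and $G_y(z)=0$. Thus (15) becomes
$$\mathcal R\big(\partial_e(F\circ\gamma)\big)(x,tv)=\mathcal R(\partial_EF)(z,tV)+O(t^3).$$
Using (9) for $F$, and (14) for both $v$ and $e$, we obtain (13).

*Step 3. Proof of the claim.* By Theorem 7, Step 2 applies with $F=w$, $\psi=\phi$, and $b'=b$. The induction hypothesis gives a function $p(x)$ such that
$$\|p\|_{2,2/3}\lesssim1,\qquad|q(x,\phi(x))-p(x)|\le\sqrt{\tilde w(x)}\qquad(|x|\le b/4).\tag{16}$$
By (11), $|q(x,y)-p(x)|\lesssim\sqrt{w(x,y)}$. This is part (a) of the claim.

For part (b), use (16) with $q=u_y$. After cutting off $p$ and $\phi$, Lemma 4 gives $H$ with $\|H\|_{3,2/3}\lesssim1$ and $H_y(x,\phi(x))=p(x)$ for $|x|\le b/8$. Set
$$F=w+\kappa(u-H),$$
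where $\kappa>0$ is small and depends only on $n$ and $L$. On $Z$ with $b'=b/8$, we have $F\in\mathcal U(w,K)$, $F_{yy}\ge1/16$, and
$$|F_y(x,\phi(x))|\le\kappa\sqrt{\tilde w(x)}\le a/64.$$
Hence $F_y(x,\cdot)$ has a zero $\psi(x)$ satisfying (12).

By (13) and induction, there is $\tilde h$ on $|x|\le b/32$ with $\|\tilde h\|_{3,2/3}\lesssim1$ and $|F\circ\gamma-\tilde h|\le\tilde w$. By (11) and (12),
$$|F(x,y)-F(\gamma(x))|\lesssim(y-\psi(x))^2\lesssim w(x,y).$$
So $h=H+\tilde h/\kappa$ satisfies $\kappa|u-h|=|F-w-\tilde h|\lesssim w$. The claim follows with $c=b/32$.

*Step 4. Localization.* From now on $x$ denotes a point of $B_{1/2}\subset R^n$. Put $\rho(x)=\max_{|v|=1}\rho_w(x,v)$. For $x,z\in B_{1/2}$,
$$\rho(z)\lesssim R:=\rho(x)+|z-x|.\tag{17}$$
This is trivial if $R\ge1/4$. Otherwise (10) gives $w\lesssim R^4$ on $B(x,2R)$, and Lemma 2(iii) gives $|D^2w|\lesssim R^2$ on $B(x,R)$.

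Let $0<\delta\le1/4$, and make the following choices at $x$.

| | $G$ | $j$ | $\ell$ | $\mu$ |
|---|---|---|---|---|
| (a) | $q$ | $2$ | $\min\{\rho,\delta\}$ | $\ell^2\rho^{2/3}$ |
| (b) | $u$ | $3$ | $\min\{\rho^{3/2},\delta\}$ | $\ell^3\rho$ |

In both cases $\ell\le\rho$, and (1) follows from (17). By (8), or by integrating (9) with $e=v$, we have for $z\in B_1$ and $t=|z-x|$
$$|(q-T^2_xq)(z)|\lesssim t^2(t^{2/3}+\rho^{2/3}),\qquad|(u-T^3_xu)(z)|\lesssim t^3(t^{2/3}+\rho).\tag{18}$$
Define
$$\hat w(\xi)=\frac{w(x+\ell\xi)}{\ell^2\rho^2},\qquad\hat G(\xi)=\frac{(G-T^j_xG)(x+\ell\xi)}{\mu}.$$
Until $\delta$ is chosen, all constants are independent of it.

By (18), $|\hat G|\lesssim1$ on $B_1$. We have $D^4\hat w\le L$ and $D^2\hat w(0)\le1$. Thus (10) on $B_2$ and Lemma 2(iii) give
$$\|\hat w\|_3\lesssim1+\hat w(0)\quad\text{on }B_1.\tag{19}$$
Also $\rho_w(x+\ell\xi,v)\le\rho\,\rho_{\hat w}(\xi,v)$. Since $\ell\le\rho$, and $\ell^{2/3}\le\rho$ in case (b), the function $\hat G$ satisfies (8), respectively (9), for $\hat w$ with the same constant $L$.

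If $\hat w(0)\le1$, then $\rho_{\hat w}\lesssim1$, and Lemma 2(i) gives $\|\hat G\|_j\lesssim1$. In that case $\hat w$ and $\hat G$ satisfy the hypotheses of the proposition with a constant $L'=L'(n,L)$. Let $\tau$ be given by the claim for $L'$. There are two possibilities.

- If $\hat w(0)\le\tau$, then $w(x)^{1/4}\le\rho/2$. Hence $D^2\hat w(0)$ has an eigenvalue at least $1/4$, and the claim applies after a rotation. Let $\hat h$ be the approximation to $\hat G$ that it provides.
- If $\hat w(0)>\tau$, then (19) gives $\hat w\ge\tau/2$ on a ball of fixed radius about $0$. Take $\hat h=0$.

In either case, on a fixed ball $B_c$ we have $\|\hat h\|_{j,2/3}\lesssim1$, and $|\hat G-\hat h|$ is $O(\sqrt{\hat w})$ in case (a) and $O(\hat w)$ in case (b). Put $h_x(z)=T^j_xG(z)+\mu\,\hat h((z-x)/\ell)$. On $B(x,c\ell)$ we obtain, respectively,
$$|q-h_x|\lesssim\ell\rho^{-1/3}\sqrt w\le\delta^{2/3}\sqrt w,\qquad|u-h_x|\lesssim(\ell/\rho)\,w\le\delta^{1/3}w.$$

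Choose $\delta$ so that these errors are at most $\varepsilon\sqrt w$ and $\varepsilon w$. With constants now depending on $\delta$, we have $\rho\lesssim\ell$ in case (a) and $\rho\lesssim\ell^{2/3}$ in case (b). Thus $\mu\lesssim\ell^{j+2/3}$, and (18) gives (2) with $\alpha=2/3$. Lemma 3 yields the required function, since convex combinations preserve the error bounds. □

We can now prove the main theorem.

**Theorem 9.** *Let $\Omega\subset R^n$ be open, let $f$ be $3$-semiconvex and $g$ be $3$-semiconcave on $\Omega$, and suppose that $f\le g$. For every $\varepsilon\in(0,1/2]$ there is $h\in C^{3,2/3}(\Omega)$ such that*
$$\Big|h-\frac{f+g}2\Big|\le\varepsilon\,(g-f).\tag{20}$$
*In particular, $f\le h\le g$.*

*If moreover $|f|,|g|\le M$, $D^4f\ge-M$, and $D^4g\le M$ on $\{|x|<2\}\subset\Omega$, then (20) can be achieved on $B_{1/4}$ with $\|h\|_{3,2/3}\le K(n,\varepsilon)M$.*

*Proof.* We begin with the last assertion and may take $M=1$. Let $f_\delta,g_\delta$ be mollifications with the same nonnegative kernel. Put
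$$u=\tfrac12(f_\delta+g_\delta),\qquad w=\tfrac12(g_\delta-f_\delta)+\delta>0.$$
Then $|\partial_v^4u|\le1-\partial_v^4w$ for all unit $v$. By Lemma 2(iii), $\|u\|_3$ and $\|w\|_3$ are bounded on $B_1$ independently of small $\delta$.

Theorem 7, followed by Proposition 8(b) on the ball $B_{3/4}$, gives $h_\delta$ on $B_{1/4}$ with $|h_\delta-u|\le\varepsilon w$ and $\|h_\delta\|_{3,2/3}\le K(n,\varepsilon)$. Let $\delta\to0$ and apply the Arzelà–Ascoli theorem.

By translation and dilation, a suitable $h$ exists near each point of $\Omega$. A smooth locally finite partition of unity combines these functions and preserves (20). □

On the line, no regularity is lost at any order. The use of Helly's theorem below is familiar from separation by polynomials; see [9].

**Theorem 10.** *Let $k$ be odd and let $\Omega\subset R$ be open. If $f$ is $k$-semiconvex, $g$ is $k$-semiconcave, and $f\le g$ on $\Omega$, then for every $\varepsilon\in(0,1/2]$ there is $h\in C^{k,1}(\Omega)$ satisfying (20).*

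*Proof.* As in Theorem 9, it suffices to treat smooth $u$ and $w>0$ on $[-1,1]$ with $\|u\|_k,\|w\|_k\le L$ and $|u^{(k+1)}|\le L-w^{(k+1)}$. We must find $h$ on $[-1/2,1/2]$ with $|u-h|\le\varepsilon w$ and $\|h\|_{k,1}\le K(k,L,\varepsilon)$. For $|x|\le1/2$, put
$$\ell(x)=\min\Big\{\tfrac14,\ \max_{0\le j\le k-1}|w^{(j)}(x)|^{1/(k+1-j)}\Big\}.$$

Let $\ell(x)\le R\le1/4$. In the Taylor expansion of $w(x+t)+w(x-t)$, the term of degree $k$ cancels. Hence $w\lesssim R^{k+1}$ on $B(x,2R)$. Lemma 2(iii) gives $|w^{(j)}|\lesssim R^{k+1-j}$ on $B(x,R)$ for $j\le k$, and therefore $\int_{B(x,R)}|u^{(k+1)}|\lesssim R$. These bounds imply (1) and the first inequality of (2), with $G=u$, $P_x=T^k_xu$, and exponent $k+1$.

They also show that, with $\ell=\ell(x)$, the functions
$$\hat w(t)=\ell^{-k-1}w(x+\ell t),\qquad\hat u(t)=\ell^{-k-1}(u-T^k_xu)(x+\ell t)$$
are bounded in $C^k([-1,1])$. For some $j\le k-1$ we have $|\hat w^{(j)}(0)|\ge1$, while $\hat u^{(j)}(0)=0$. Thus $|\hat w^{(j)}|\ge1/2$ and $|\hat u^{(j)}|\le\varepsilon/2$ on $[-c,c]$, where $c=c(k,L,\varepsilon)>0$.

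We claim that some polynomial $H_x$ of degree less than $j$ satisfies $|\hat u-H_x|\le\varepsilon\hat w$ on $[-c,c]$. For $j=0$, take $H_x=0$. Otherwise let $t_0,\dots,t_j$ be distinct points of this interval, and let $c_i$ be the coefficients of their divided difference. Then
$$\Big|\sum c_i\hat u(t_i)\Big|\le\frac{\varepsilon}{2\,j!}\le\varepsilon\Big|\sum c_i\hat w(t_i)\Big|\le\varepsilon\sum|c_i|\,\hat w(t_i).$$
Hence there are numbers $y_i$ with $|y_i-\hat u(t_i)|\le\varepsilon\hat w(t_i)$ and $\sum c_iy_i=0$. They are the values at the $t_i$ of a polynomial of degree less than $j$.

These polynomials form a space of dimension $j$, and the constraints at any $j$ distinct points define a compact set. Helly's theorem therefore proves the claim. Since $H_x$ is bounded on $[-c,c]$, we have $\|H_x\|_{k,1}\lesssim1$ there, and Lemma 3 applies. □

We turn to optimization. Let $C\subset R^m$ be a closed convex cone with dual cone $C^+$, and write $y\le_Cy'$ if $y'-y\in C$. The cone is *simplicial* if it is generated by a basis of $R^m$. Call $\varphi:\Omega\to R^m$ *$k$-semiconcave with respect to $C$* if $\langle c^*,\varphi\rangle$ is $k$-semiconcave for all $c^*\in C^+$.

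A point $\bar x$ is an *ideal solution* for $\varphi$ if $\varphi(\bar x)\le_C\varphi(x)$ on $\Omega$. It is *sharp of order $s$* if $d(\varphi(x)-\varphi(\bar x),-C)\ge\eta|x-\bar x|^s$ near $\bar x$ for some $\eta>0$. The following multiplier rule requires neither vanishing derivatives nor an isolated solution.

**Corollary 11.** *Let $C$ be simplicial, let $\varphi_1,\varphi_2$ be $3$-semiconcave with respect to $C$, and let $\bar x$ be an ideal solution for $\varphi=\varphi_1+\varphi_2$. Then there is $h\in C^{3,2/3}(\Omega,R^m)$ such that $\psi_1=\varphi_1-h$ and $\psi_2=\varphi_2+h$ satisfy*
$$\tfrac14(\varphi-\varphi(\bar x))\le_C\psi_i-\psi_i(\bar x)\le_C\tfrac34(\varphi-\varphi(\bar x)),\qquad i=1,2.\tag{21}$$
*Thus $\varphi,\psi_1,\psi_2$ have the same ideal solutions, with the same orders of sharpness.*

*Proof.* To prove (21), we may assume $C=R^m_+$ and $\varphi_i(\bar x)=0$. Apply Theorem 9 to each coordinate of $f=-\varphi_2$ and $g=\varphi_1$, with $\varepsilon=1/4$. The last assertion follows from (21), since $C$ is pointed and $d(\cdot,-C)$ is positively homogeneous and increasing for $\le_C$. □

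Solution sets also gain regularity. In the next statement, the implicit function theorem applied directly to $\nabla\varphi$ gives only a $C^{1,1}$ manifold.

**Corollary 12.** *Let a real $3$-semiconcave function $\varphi$ attain its minimum at $\bar x$, and let $D^2\varphi(\bar x)$ have rank $s$. Then the minimizers near $\bar x$ lie in a $C^{2,2/3}$ submanifold of codimension $s$.*

*Proof.* Put $g=\varphi-\varphi(\bar x)$. Theorem 9 with $f=0$ gives $h\in C^{3,2/3}$ with $g/4\le h\le3g/4$. So $h$ has the same minimizers as $\varphi$, and $D^2h(\bar x)$ has rank $s$. Let $\pi$ be the orthogonal projection onto the range of $D^2h(\bar x)$. Near $\bar x$, the map $\pi\nabla h$ is a $C^{2,2/3}$ submersion that vanishes at every minimizer. □

## 5. Sharpness at Order Four and Failure at Higher Orders

**Theorem 13.** *Let $n\ge2$ and let $k\ge3$ be odd. Put $\alpha=2/3$ if $k=3$, and $\alpha=0$ if $k\ge5$. Let $\omega\ge0$ be nondecreasing, with $\omega(t)=o(t^\alpha)$ as $t\downarrow0$. Then there are continuous functions $f\le g$ on $R^n$, with $D^{k+1}f\ge-1$ and $D^{k+1}g\le1$, such that no $C^k$ function $h$ near $0$ satisfies both $f\le h\le g$ and*
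$$|D^kh(z)-D^kh(z')|\le A\,\omega(|z-z'|)\quad\text{for some constant }A.\tag{22}$$

*Proof.* It suffices to take $n=2$, since further variables can be added. For $0<r\le1/2$ we first construct smooth functions $f_r\le g_r$ on $B_1$ with two properties, in which the constants do not depend on $r$. The first is
$$\|f_r\|_k,\ \|g_r\|_k\le K,\qquad D^{k+1}f_r\ge-K,\qquad D^{k+1}g_r\le K.\tag{23}$$
The second is that every $C^k$ function $h$ between them on $B_r$ satisfies
$$\operatorname{osc}_{B_r}D^kh\ge c\,r^\alpha,\qquad c>0.\tag{24}$$

*The case $k=3$.* Take a smooth $U$ supported in $(-1,1)^2$ and equal to $x^3y$ on $[-1/2,1/2]^2$. Choose $A_1$ with $|D^4U(\xi^4)|\le24A_1(\xi_1^4+\xi_2^4)$. Take a smooth $\psi$ equal to $t^4$ on $[-1,1]$ whose fourth derivative is nonnegative and compactly supported. Then $|\psi^{(j)}(t)|\lesssim|t|^{3-j}$ for $0\le j\le3$. With $\eta=r^{4/3}$, set
$$u=r^4U(x/r,y/\eta),\qquad F=A_1r^4\psi(y/\eta).$$
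Since $r^4=\eta^3$, both functions are bounded in $C^3(B_1)$, and $|F|\lesssim|y|^3$. Moreover,
$$|D^4u(\xi^4)|\le24A_1|\xi|^4+D^4F(\xi^4).$$
For a large fixed $A_2$, the functions $f_r=u+F$ and $g_r=u-F+A_2y^2$ satisfy $f_r\le g_r$ and (23).

They coincide on $y=0$. Hence any $C^3$ function $h$ between them has $h_y(x,0)=u_y(x,0)=r^{-1/3}x^3$ for $|x|\le r/2$. Thus $h_{xxy}(r/2,0)-h_{xxy}(0,0)=3r^{2/3}$, which proves (24).

*The case $k\ge5$.* For $z=(y,s)\in R^2\times R$, put
$$\Psi(z)=|z|^k,\qquad U(z)=\operatorname{Re}(y_1+iy_2)^{k+1}/|z|,\qquad U(0)=0.$$
Both functions are smooth away from $0$ and positively homogeneous of degree $k$. Their $k$th derivatives are bounded and constant along rays. So their derivatives of order $k+1$ at $z$, evaluated on $\xi^{k+1}$, depend only on the component $\xi^\perp$ orthogonal to $z$. Expanding $(1+t^2)^{k/2}$ gives
$$D^{k+1}\Psi(z)(\xi^{k+1})=(k+1)!\binom{k/2}{(k+1)/2}\frac{|\xi^\perp|^{k+1}}{|z|},$$
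and the coefficient is positive. Hence there is $A_1$ such that $D^{k+1}(A_1\Psi\pm U)\ge0$ away from $0$.

Let $p=k/2$, $\sigma=|y|^2+s^2$, and $\sigma_0=2s^2$. For $s\ge0$, the function
$$S=\sigma_0^p+p\,\sigma_0^{p-1}(\sigma-\sigma_0)+A_2(\sigma-\sigma_0)^2$$
is a polynomial in $(y,s)$. Since $p>2$, Taylor's formula for $\sigma^p$ shows that $S\ge\Psi$ for $|y|\le1$ and $0\le s\le1$, provided $A_2$ is large. Equality holds when $|y|=s$. Define
$$f_s(y)=\big(U+A_1(\Psi-S)\big)(y,s),\qquad g_s(y)=\big(U-A_1(\Psi-S)\big)(y,s).\tag{25}$$
Then $f_r\le g_r$ and (23) holds.

On the circle $y=r(\cos\theta,\sin\theta)$, both $f_r$ and $g_r$ equal $2^{-1/2}r^k\cos((k+1)\theta)$. On this circle, $T^k_0h$ is orthogonal to $\cos((k+1)\theta)$. Therefore $\max_{|y|=r}|h-T^k_0h|\ge cr^k$, and Taylor's formula gives (24).

*Superposition.* Let $\chi\ge0$ be smooth, supported in the interior of $B_1$, and equal to $1$ on $B_{1/2}$. By Leibniz's rule, $\chi f_r$ and $\chi g_r$ satisfy (23) on $R^2$ with a larger $K$. Choose disjoint balls $B(z_i,a_i)$ with $z_i\to0$ and $a_i\to0$. Then choose $r_i\in(0,1/2]$ so small that $i\,\omega(2a_ir_i)\le a_ir_i^\alpha$. Set
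$$f(z)=\sum_ia_i^{k+1}(\chi f_{r_i})\Big(\frac{z-z_i}{a_i}\Big),\qquad g(z)=\sum_ia_i^{k+1}(\chi g_{r_i})\Big(\frac{z-z_i}{a_i}\Big).$$
The supports are disjoint and the series converge uniformly. Hence $D^{k+1}f\ge-K$ and $D^{k+1}g\le K$.

Let $h$ be a $C^k$ function between $f$ and $g$ near $0$. By (24), for large $i$ the oscillation of $D^kh$ on $B(z_i,a_ir_i)$ is at least $ca_ir_i^\alpha$. If (22) held, it would be at most $Aa_ir_i^\alpha/i$, which is impossible for large $i$. Dividing $f$ and $g$ by $K$ gives the stated bounds. □

With one more variable, even continuity of the $k$th derivative is lost.

**Theorem 14.** *Let $n\ge3$ and let $k\ge5$ be odd. On the open unit ball of $R^n$ there are semialgebraic functions $f\le g$, with $f$ $k$-semiconvex and $g$ $k$-semiconcave, such that no $C^k$ function lies between them on any neighborhood of $0$.*

*Proof.* We may take $n=3$. Using (25), put $f(y,x)=f_{x^2}(y)$ and $g(y,x)=g_{x^2}(y)$. Up to a polynomial, $f$ and $-g$ are the compositions of $A_1\Psi\pm U$ with the map $(y,x)\mapsto(y,x^2)$.

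Differentiate these compositions $k+1$ times in a fixed direction, away from the origin. The term containing $D^{k+1}(A_1\Psi\pm U)$ is nonnegative. The other terms are bounded, because they involve only derivatives of $\Psi$ and $U$ of order at most $k$. Almost every line in a given direction misses the origin, so the resulting one-sided bounds hold in the sense of distributions.

If a $C^k$ function $h$ lay between $f$ and $g$, then by (24) the oscillation of $D^kh$ on $\{|y|\le x^2\}\times\{x\}$ would be at least $c$ for all small $x\ne0$. These discs shrink to the origin, which contradicts the continuity of $D^kh$. □

Finally, the sandwich theorems do not extend to arbitrary ordering cones.

**Example 15.** Let $C$ be the cone of positive semidefinite symmetric $2\times2$ matrices, and let $k$ be odd. On $(-1,1)$ choose $a\le0$ and $b$ with distributional derivatives $a^{(k+1)}=|x|^{-4/5}$ and $b^{(k+1)}=|x|^{-2/5}$. Put
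$$f=\begin{pmatrix}a&b\\b&0\end{pmatrix},\qquad g=\begin{pmatrix}-a&b\\b&0\end{pmatrix}.$$
Then $f\le_Cg$, and both $I+f^{(k+1)}$ and $I-g^{(k+1)}$ lie in $C$ almost everywhere. If $f\le_Ch\le_Cg$, the lower diagonal entry of $h-f$ vanishes, so $h_{12}=b$. Since $b^{(k)}$ has Hölder exponent exactly $3/5$ at $0$, the map $h$ is not $C^{k,2/3}$.
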